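# ON THE CONCENTRATION OF REGULAR ESTIMATORS WHEN THE TANGENT CONE IS NOT CONVEX

Claude

*Autonomous unpublished manuscript*

Suppose that the tangent cone of an i.i.d. model is a union of two cones, each with a strictly smaller information bound than the union. We show that, for a functional of dimension at least two and any given bounded set of positive measure, some regular estimator is asymptotically more concentrated on this set than the efficient estimator. Taken over all tangent cones with a given bound, the limit laws of regular estimators form a dense subset of the laws whose location score is dominated in convex order by that of the efficient normal law. This yields a necessary and sufficient condition for a bowl-shaped loss with a doubling property to obey the information bound on every cone.

*Key words and phrases.* Regular estimator, tangent cone, union model, Anderson's lemma, convex order, spread inequality.

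**1. Introduction.** The convolution theorem of Hájek (1970), combined with the lemma of Anderson (1955), implies that no regular estimator is asymptotically more concentrated on a symmetric convex set than the efficient one. Van der Vaart (1989) examined what such bounds require of the tangent cone. He proved the convolution theorem for cones with an inner point in their span [see also Droste and Wefelmeyer (1984)], the local asymptotic minimax theorem for convex cones, and a covariance inequality for every cone. By the last result the efficient estimator remains "best regular" on a nonconvex cone, although his example with two half lines shows that it need not be minimax.

We ask whether it also remains the most concentrated regular estimator. Later convolution theorems keep a convexity or completeness assumption [van der Vaart (1998), Theorem 25.20; Janssen and Ostrovski (2013)]. Rieder (2014) obtains concentration bounds for convex cones and sets the nonconvex case aside. Shrinkage improves confidence sets from dimension three on [Joshi (1967)], but gives up regularity.

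The answer is yes for real functionals and no for vectors. It is negative whenever two submodels meet and each has a strictly smaller information bound than their union (Theorem 2.1). What survives on an arbitrary cone is a bound on the score of the limit law (Theorem 2.2), and unions of two submodels show that this bound cannot be improved (Theorem 2.3). Section 3 uses these results to decide, within a large class of loss functions, for which ones the efficient estimator is always best regular. Section 4 contains the proofs.

The idea behind Theorem 2.2, that the score of an estimator is a conditional expectation of the score of the model, is that of the spread inequality of Klaassen (1989). Section 3 also uses the generator form of Stein's method [Barbour (1990)]. The main new work lies in the constructions for Theorems 2.1 and 2.3.

**2. Main results.** Let $X_1,\dots,X_n$ be i.i.d. from a member of a model $\mathscr P$, and fix $P\in\mathscr P$. The tangent cone $T(P)\subset L_2(P)$ is the set of scores $g$ of a family of Hellinger differentiable paths $t\mapsto P_{t,g}$, $t\downarrow0$, and is closed under multiplication by nonnegative numbers. The functional $\kappa:\mathscr P\to\mathbb R^k$ satisfies
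$$t^{-1}\big(\kappa(P_{t,g})-\kappa(P)\big)\to\langle\tilde\kappa,g\rangle=\int\tilde\kappa g\,dP,$$
where the coordinates of $\tilde\kappa$ belong to the closed span of $T(P)$. We assume that the information bound $J=\int\tilde\kappa\tilde\kappa'\,dP$ is nonsingular. After a linear transformation of $\kappa$, *we take $J=I$ throughout*.

A probability measure $L$ is a *regular law* if some estimator sequence satisfies
$$\mathscr L_{P_{1/\sqrt n,g}}\Big(\sqrt n\big(T_n-\kappa(P_{1/\sqrt n,g})\big)\Big)\to L,\qquad\text{every }g\in T(P).$$
The notion is local, and the sequence may depend on $P$. The efficient sequence $\kappa(P)+n^{-1}\sum\tilde\kappa(X_j)$ gives the regular law $\gamma=N_k(0,I)$. We write $\varphi$ for the density of $\gamma$, $Z$ for a vector with this law, and $\Phi$ for the standard normal distribution function.

Suppose that
$$T(P)=G_1\cup G_2\tag{2.1}$$
for two cones, of any dimension. Let $\tilde\kappa_i$ be the projection of $\tilde\kappa$ on the closed span $H_i$ of $G_i$. Its covariance matrix $J_i\le I$ is the information bound in the $i$th submodel.

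THEOREM 2.1. *Let $k\ge2$, let (2.1) hold and let $I-J_1$ and $I-J_2$ be nonsingular. Then for every bounded Borel set $B$ of positive Lebesgue measure there is a regular law $L$ with $L(B)>\gamma(B)$.*

In particular, the usual confidence ball can be shrunk at every level, while its center remains a regular estimator. The law must depend on $B$, since an improvement on all centered balls would contradict the covariance inequality. Some condition on the $J_i$ is needed as well: if $J_1=I$ and $G_1$ is linear, the convolution theorem applies. We do not treat the intermediate singular cases.

Let $\mathscr S$ be the set of laws $L$ on $\mathbb R^k$ with a density $f$ that has an integrable weak gradient, and whose score $\rho=-\nabla f/f$ satisfies
$$\int\phi(\rho)\,dL\le E\phi(Z),\qquad\text{every convex }\phi:\mathbb R^k\to\mathbb R.\tag{2.2}$$
By Strassen's (1965) theorem, (2.2) holds if and only if $T\sim L$ and $Z$ can be coupled with $E(Z\mid T)=\rho(T)$. A finite measure whose gradient is a finite measure is absolutely continuous. Hence $L\in\mathscr S$ if and only if there is a coupling with
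$$E\nabla\phi(T)=E\phi(T)Z,\qquad\text{every }\phi\in C_b^1(\mathbb R^k).\tag{2.3}$$

THEOREM 2.2. *For any tangent cone, every regular law belongs to $\mathscr S$.*

THEOREM 2.3. *For every $L\in\mathscr S$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Every model satisfying (2.1) with $J_1,J_2\le\varepsilon I$ has a regular law $L'$ with $\int d|L'-L|<\delta$. If $L$ has an exponential moment, the distance may be replaced by $\int(1+|t|)^q\,d|L'-L|$, for any given $q\geq 0$.*

Thus (2.2) takes the place of the convolution theorem when nothing is assumed about the cone.

EXAMPLE 1. Let the observations be $N_{2k}((\theta,\eta),\frac12I)$, where $\theta=0$ or $\eta=0$, and let $\kappa=\theta+\eta$. This is a vector analogue of the example in van der Vaart (1989). At the origin $J_1=J_2=\frac12I$, so Theorem 2.1 applies for $k\ge2$. Applied to $\sqrt n\,\bar X_n$, the randomized estimator in its proof has scaled error law exactly $L$, for every $n$ and every parameter value. So the gain is not confined to the origin.

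EXAMPLE 2. Let each observation consist of independent $N_k(\theta,I)$ and $N_k(\eta,\varepsilon I)$ vectors, where $\theta=0$ or $\theta=\eta$, and let $\kappa=\theta$. At the origin $J_1=0$ and $J_2\le\varepsilon I$.

The density proportional to $e^{-\lambda|t|}$, with $\lambda=E|Z|$, belongs to $\mathscr S$, because its score is distributed as $E(Z\mid Z/|Z|)$. Its value at zero is $\varphi(0)$ times
$$\lambda^k\,2^{k/2-1}\,\Gamma(k/2)/\Gamma(k).$$
This factor is $1$ for $k=1$, is $\pi/2$ for $k=2$, and grows like $e^{k/2}$. By Theorem 2.3, for a small ball and then a small $\varepsilon$, a regular estimator improves on the efficient one by nearly this factor.

**3. Loss functions.** Call $l:\mathbb R^k\to[0,\infty)$ *bowl-shaped* if it is even, vanishes at zero and has closed convex sublevel sets. The information bound for $l$ is the statement
$$\int l\,dL\ge\int l\,d\gamma,\qquad\text{every regular law }L.\tag{3.1}$$
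Put $M_sl(x)=El(sx+\sqrt{1-s^2}\,Z)$ and
$$\psi_l(x)=\int_0^1\big(M_sl(x)-El(Z)\big)\,s^{-2}\,ds.$$

THEOREM 3.1. *Let $l$ be bowl-shaped, with $l(2x)\le C(1+l(x))$ for some $C$ and all $x$. Then $\psi_l$ is finite and the following are equivalent.*

(i) *(3.1) holds in every model.*

(ii) *(3.1) holds at the origin in Example 2, for every $\varepsilon>0$.*

(iii) *$\psi_l$ is convex.*

COROLLARY 3.2. (i) *For any tangent cone, (3.1) holds for every bowl-shaped loss that is convex or depends on one linear form only. In particular, it holds for every bowl-shaped loss if $k=1$.*

(ii) *Let $B\ne\mathbb R^k$ be closed, convex and symmetric, with nonempty interior. Then $L(B)\le\gamma(B)$ for every regular law in every model if and only if $B$ is a slab $\{x:|u'x|\le a\}$.*

**4. Proofs.** Let $\Delta$ be the Gaussian process indexed by the mean zero functions in $L_2(P)$, with covariance $\langle\cdot,\cdot\rangle$. "Under $g$" it has mean $\langle\cdot,g\rangle$; otherwise it is centered. Let $U$ be an independent uniform variable, and put $\Delta_nf=n^{-1/2}\sum f(X_j)$. The letter $C$ denotes constants that may change from line to line.

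LEMMA 4.1. *Let $\mathbf f$ be a finite vector of mean zero functions in $L_2(P)$ and let $t$ be measurable. If $t(\Delta\mathbf f,U)-\langle\tilde\kappa,g\rangle$ has law $L$ under every $g\in T(P)$, then $L$ is a regular law.*

PROOF. Let $g_0$ be a coordinate of $\tilde\kappa$, and set
$$\xi_n=\Big(\Delta_n\mathbf f,\ \Phi\big(n^{-1/2}\textstyle\sum(-1)^jg_0(X_j)\big)\Big),\qquad\xi=(\Delta\mathbf f,U).$$
Under $P$ we have $(\xi_n,\Delta_ng)\to(\xi,\Delta g)$ in law. Choose continuous $t_m$ with $t_m(\xi)\to t(\xi)$ in probability. If $m_n\to\infty$ slowly enough, then $(t_{m_n}(\xi_n),\xi_n)\to(t(\xi),\xi)$ in law. Hence $t_{m_n}(\xi_n)-t_m(\xi_n)\to t(\xi)-t_m(\xi)$ for fixed $m$. Letting $m\to\infty$ gives $(t_{m_n}(\xi_n),\Delta_ng)\to(t(\xi),\Delta g)$ for every $g$. Apply Le Cam's third lemma to $T_n=\kappa(P)+n^{-1/2}t_{m_n}(\xi_n)$. □

PROOF OF THEOREM 2.1. We add a small drift and a small noise to the efficient estimator, chosen to preserve regularity to first order, and then restore exact regularity. Throughout, $\{i,j\}=\{1,2\}$.

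*Step 1: Reduction to $\mathbb R^{2k}$.* The coordinates of $d_i=\tilde\kappa-\tilde\kappa_i$ span a $k$-dimensional space $\mathscr D_i\perp H_i$. Both spaces lie in the closure of $H_1+H_2$, so $\mathscr D_1\cap\mathscr D_2=\{0\}$. Let $\mathscr F_i$ be the orthocomplement of $\mathscr D_i$ in $\mathscr D=\mathscr D_1+\mathscr D_2$. Then $\mathscr D$ is the direct sum of $\mathscr F_1$ and $\mathscr F_2$. Write $\tilde\kappa=f_0+f_1+f_2$, with $f_0\perp\mathscr D$ and $f_i\in\mathscr F_i^k$. Since $\int f_id_j'\,dP=I-J_j$ is nonsingular, the coordinates of $f_i$ are a basis of $\mathscr F_i$.

Thus $V=(V_1,V_2)=(\Delta f_1,\Delta f_2)$ has a nonsingular normal density $p$, with marginals $p_i$. Put
$$m_i=E(V_1+V_2\mid V_i),\qquad S_i=V_1+V_2-m_i=\Delta d_i,$$
and let $\gamma_i$ be the density of $S_i$. We regard $m_i$ and $s_i$ as linear functions of $v$. Then
$$p(v)=p_i(v_i)\gamma_i(s_i),\qquad|v|\le C(|s_1|+|s_2|).$$
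At fixed $v_i$, differentiation in $s_i$ is differentiation in $v_j$.

Suppose that $W$ is drawn from a Markov kernel given $V$, and that
$$S_i+W\text{ is independent of }V_i,\qquad i=1,2.\tag{4.1}$$
Since $H_i\subset\mathscr F_i\oplus\mathscr D^\perp$, the vector $S_i+W$ is independent of $\{\Delta g:g\in H_i\}$. Now $\Delta\tilde\kappa+W=\Delta\tilde\kappa_i+(S_i+W)$. Passing to $g\in G_i$ shifts the first term by $\langle\tilde\kappa,g\rangle$ and preserves the law and the independence of the second. By Lemma 4.1,
$$L=N_k(0,J_1)*\mathscr L(S_1+W)\tag{4.2}$$
is a regular law.

*Step 2: An identity.* Write $\partial_i^e=e'\nabla_{v_i}$. Let $\operatorname{div}_i$ be the divergence in $v_i$, taken row by row for matrices. For $x,e\in\mathbb R^k$ define
$$q^x=\int_0^1p(v_1-ax,v_2-(1-a)x)\,da,\qquad q_0=\iint_{a,b\ge0,\ a+b\le1}p(v_1-ax,v_2-bx)\,da\,db,$$
and $q_i=p_i(v_i)\int_0^1\gamma_i(s_i-ax)\,da$. The fundamental theorem of calculus gives $\partial_i^xq_0=q_i-q^x$. Attach to the pair $(x,e)$ the fields
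$$\Sigma=ee'q^x,\qquad F=x\,\partial_1^e\partial_2^eq_0-e\,(\partial_1^x\partial_2^e+\partial_1^e\partial_2^x)q_0,$$
$$\Omega_i=(xe'-ex')\,\partial_i^eq_0,\qquad\beta_i(s)=ee'\int_0^1\nabla\gamma_i(s-ax)\,da.$$
Substituting for $\partial_i^xq_0$, and using $e\,\partial_j^eq_i=p_i\beta_i(s_i)$, we find
$$F-\operatorname{div}_j\Sigma=\operatorname{div}_j\Omega_i-p_i\,\beta_i(s_i).\tag{4.3}$$
This identity and the antisymmetry of $\Omega_i$ persist under linear combinations over different pairs.

Let $\pi(w)=\int_B\varphi(t-w)\,dt$ and $Q(x)=\int_0^1\nabla^2\pi(ax)\,da$. Since $N_k(0,J_1)*\gamma_1=\varphi$, a single pair satisfies
$$\int_BN_k(0,J_1)*\operatorname{div}\beta_1=e'Q(x)e.\tag{4.4}$$

*Step 3: A combination with $\Sigma\ge0$ and positive gain.* If $\pi(w)>\pi(0)$ for some $w$, take $W=w$. So assume that $\pi$ is maximal at zero. Then $x'Q(x)x=x'\nabla\pi(x)$, which is integrable over $\mathbb R^k$ because $B$ is bounded.

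Let $\bar\pi(u)$ be the mean of $\pi$ over the sphere of radius $u$, and let $c_k$ be the area of the unit sphere. By the divergence theorem,
$$\int_{|x|\le r}\operatorname{tr}Q(x)\,dx=c_kr^{k-1}\int_0^r\frac{\bar\pi'(u)}u\,du.$$
As $r\to\infty$, the last integral tends to $\int_0^\infty(\bar\pi(u)-\pi(0))u^{-2}\,du<0$. Since $k\ge2$, the left side tends to $-\infty$. It follows that for every constant $K$ there are a point $x$ and a coordinate vector $e$ with
$$\mu:=K\sum_{y\in\{x-e,x,x+e\}}y'Q(y)y-e'Q(x)e>0.\tag{4.5}$$
Otherwise, summing over $e$ would bound $\operatorname{tr}Q$ below by an integrable function.

For a normal density, $p(v+u)p(v-u)/p(v)^2$ does not depend on $v$. By the arithmetic-geometric mean inequality there is $c\in(0,1]$ with $q^{x+e}+q^{x-e}\ge2cq^x$, for all $x$ and all unit vectors $e$. At each $v$, therefore, $q^{x\pm e}\ge cq^x$ for one of the two signs. As $ee'\le2xx'+2(x\pm e)(x\pm e)'$, we obtain
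$$ee'q^x\le\frac2c\sum_{y\in\{x-e,x,x+e\}}yy'q^y.$$

Take $K=4/c$, and take $x,e$ as in (4.5). From now on $\Sigma,F,\Omega_i,\beta_i$ denote the combination with weight $K$ on the three pairs $(y,y)$ and weight $-1$ on $(x,e)$. The left side of (4.4) is now $\mu$. The matrix $\Sigma(v)$ is nonnegative definite with constant range $\operatorname{lin}\{x,e\}$, so $\Sigma^{1/2}$ is smooth.

*Step 4: Truncation.* The fields $\Sigma,F,\Omega_i$ and each of their derivatives are $O(e^{C|v|}p)$. Likewise $\beta_i$ and its derivatives are $O(e^{C|s|}\gamma_i)$. Let $\chi\geq0$ be smooth and compactly supported, and equal to one on the unit ball. Put $\chi_i=\chi(s_i/R)$ and $\chi_0=(\chi_1\chi_2)^2$.

Let $\alpha_1+\alpha_2=1$ be a smooth partition of unity with bounded derivatives, such that $\alpha_j=0$ where $|s_j|>|s_i|+2$. Define
$$F_i^R=\operatorname{div}_j\big(\chi_0(\Sigma+\Omega_i)\big)-\chi_ip_i\beta_i,\qquad F^R=\alpha_1F_1^R+\alpha_2F_2^R.$$
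Each $F_i^R/p$ is a compactly supported function of $v$ plus a compactly supported function of $s_i$. Hence $F^R/p$ and $(\chi_0\Sigma/p)^{1/2}$ are bounded, with bounded derivatives of every order. By antisymmetry of $\Omega_i$,
$$-\operatorname{div}_j\big(F^R-\operatorname{div}_j(\chi_0\Sigma)\big)=p_i\operatorname{div}(\chi_i\beta_i)-\operatorname{div}_j\big(\alpha_j(F_j^R-F_i^R)\big).\tag{4.6}$$
By (4.3), $F_1^R=F_2^R=F$ where $|s_1|,|s_2|<R$. So on the support of the last term we have $|s_i|\ge R-2$ and $|v|\le C(1+|s_i|)$. Consequently (4.6), divided by $p_i$, differs from $\operatorname{div}\beta_i$ by at most
$$Ce^{C|s_i|}\gamma_i(s_i)1\{|s_i|\ge R-2\}\le\delta_Re^{-|s_i|},$$
where $\delta_R\to0$ as $R\to\infty$.

*Step 5: The estimator.* For a kernel $N(dw\mid v)$, let $A_iN(\cdot\mid v_i)$ be the conditional density of $S_i+W$ given $V_i=v_i$. For a signed kernel with density $n$ this means $A_in(x\mid v_i)=E[n(x-S_i\mid V)\mid V_i=v_i]$. For a function of two arguments put $\|r\|=\sup_{x,v}e^{|x|}|r(x\mid v)|$.

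Let $\xi$ be uniform on $\{-1,1\}^k$ and independent of $V$, and let $N_\epsilon$ be the kernel of
$$W_\epsilon=\epsilon F^R/p+(2\epsilon\chi_0\Sigma/p)^{1/2}\xi.$$
For small $\epsilon$ and any fixed $v_i$ and $\xi$, the map $s_i\mapsto s_i+W_\epsilon$ is a diffeomorphism. By the change of variables formula, the image of $\gamma_i$ is a smooth function of $\sqrt\epsilon$, whose first three derivatives are bounded in the norm $\|\cdot\|$. Its Taylor coefficients, averaged over $\xi$, are identified by integrating by parts in
$$E_\xi\phi(s_i+W_\epsilon)=\phi+\epsilon\big((F^R)'\nabla\phi+\chi_0\operatorname{tr}(\Sigma\nabla^2\phi)\big)/p+O(\epsilon^{3/2}),$$
for test functions $\phi$. The coefficient of $\sqrt\epsilon$ is zero, and that of $\epsilon$ is (4.6) divided by $p_i$. Thus
$$A_iN_\epsilon=\gamma_i+\epsilon\operatorname{div}\beta_i-r_i,\qquad\|r_i\|\le\epsilon\delta_R+C_R\epsilon^{3/2}.\tag{4.7}$$
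The remainders satisfy, for all $v_i$ and $t$,
$$\int r_i(x\mid v_i)\,dx=0,\qquad Er_1(t-m_1\mid V_1)=Er_2(t-m_2\mid V_2).\tag{4.8}$$
Indeed, $EA_iN_\epsilon(t-m_i\mid V_i)$ and $E\gamma_i(t-m_i)$ are the continuous densities of $V_1+V_2+W_\epsilon$ and $V_1+V_2$. Moreover, $\operatorname{div}\beta_i$ arises from $\gamma_i$ by a convolution that does not depend on $i$.

Take $n$ from Lemma 4.2 below, and draw $W$ from the Markov kernel
$$\frac{N_\epsilon(dw\mid v)+\big(n(w\mid v)+\|n\|e^{-|w|}\big)\,dw}{1+\|n\|\int e^{-|w|}\,dw}.$$
By (4.7) its image under $A_i$ does not depend on $v_i$, so (4.1) holds. By (4.2) and (4.4),
$$L(B)\ge\frac{\gamma(B)+\epsilon\mu}{1+C(\epsilon\delta_R+C_R\epsilon^{3/2})},$$
where $C$ does not depend on $R$ or $\epsilon$. Choose $R$ large and then $\epsilon$ small. □

LEMMA 4.2. *If $r_1,r_2$ satisfy (4.8) and $\varrho=\max_i\|r_i\|<\infty$, there is $n(w\mid v)$ with $\int n\,dw=0$, $A_in=r_i$ and $\|n\|\le C\varrho$. The constant depends on $p$ only.*

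PROOF. Fix $t$. Split $r_i(t-m_i\mid v_i)$ as $a_i(v_i)+b_i(v_i)$, its restrictions to $|v_i|\le R$ and $|v_i|>R$. With $\nu$ the uniform density on the unit ball, define
$$n(t-v_1-v_2\mid v)=\sum_i\frac{b_i(v_i)\nu(s_i)}{\gamma_i(s_i)}+\frac{(a_1p_1)(v_1)\nu(v_2)+\nu(v_1)(a_2p_2)(v_2)-(Ea_1)\nu(v_1)\nu(v_2)}{p(v)}.$$
Then $\|n\|\le C_R\varrho$, and integration in $t$ gives $\int n\,dw=0$. The conditional expectation of the display given $V_i$ differs from $a_i+b_i$ by at most two terms.

The first is $E[b_j\nu(S_j)/\gamma_j(S_j)\mid V_i]$. The inequalities $|s_j|\le1$ and $|v_j|>R$ force $|s_i|>R/C-1$. So this term is bounded by
$$C\varrho e^{-|t-m_i|}E\big[e^{|S_i|};\,|S_i|>R/C-1\big].$$
The second occurs for $i=1$ only and equals $(Ea_2-Ea_1)\nu/p_1$. By (4.8), $Ea_2-Ea_1=Eb_1-Eb_2$. So this term is bounded by
$$C\varrho e^{-|t-m_1|}\sum_iE\big[e^{|m_i|};\,|V_i|>R\big].$$
For $R$ large, depending on $p$ only, we get $\|r_i-A_in\|\le\varrho/2$. The pair $r_i-A_in$ again satisfies (4.8), because $EA_in(t-m_i\mid V_i)=En(t-V_1-V_2\mid V)$. Iterate and sum the series. □

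PROOF OF THEOREM 2.2. Choose $g_1,g_2,\ldots\in T(P)$ whose closed span contains the coordinates of $\tilde\kappa$. Along a subsequence, $(\sqrt n(T_n-\kappa(P)),\Delta_ng_1,\Delta_ng_2,\dots)$ converges in law under $P$ to some $(T,\Delta g_1,\Delta g_2,\dots)$. For $g=g_m$, $s\ge0$ and $\phi\in C_b^1$, regularity and Le Cam's third lemma give
$$E\phi(T-s\langle\tilde\kappa,g\rangle)\,e^{s\Delta g-s^2\langle g,g\rangle/2}=\int\phi\,dL.$$
Differentiation at $s=0$ yields $E\phi(T)\Delta g=\langle\tilde\kappa,g\rangle'E\nabla\phi(T)$. Both sides are linear and continuous in $g$. Hence (2.3) holds with $Z=\Delta\tilde\kappa$. □

LEMMA 4.3. *Let $L\in\mathscr S$ and $T\sim L$.*

(i) *For measurable $0\le\phi\le1$ and $y\in\mathbb R^k$, we have $E\phi(T+y)\le\Phi(\Phi^{-1}(E\phi(T))+|y|)$.*

(ii) *Let $0<c<1$, and let $T_\delta$ have law $a_\delta e^{-\delta|t|}\,dL(t)$, where $a_\delta$ normalizes. For small $\delta>0$ the law of $T_\delta/c$ belongs to $\mathscr S$.*

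PROOF. (i) By approximation, take $\phi\in C_b^1$ with $0<\phi<1$, and put $\pi(y)=E\phi(T+y)$. By (2.3) and the Neyman–Pearson lemma,
$$|\nabla\pi(y)|=|E\phi(T+y)Z|\le\Phi'\big(\Phi^{-1}(\pi(y))\big).$$
So $\Phi^{-1}\circ\pi$ is 1-Lipschitz.

(ii) Scores have mean zero, so in (2.2) we may assume $\phi\ge0=\phi(0)$. A convex function is at most its mean over a ball around the point, whence $\max_{|u|\le1}\phi(u)\le CE\phi(Z)$. The new score is distributed as $c\rho(T_\delta)+c\delta T_\delta/|T_\delta|$. If $c\delta\le1-c$, convexity gives
$$\phi(c\rho+c\delta u)\le c\phi(\rho)+c\delta\phi(u).$$
So its expectation is at most $a_\delta c(1+C\delta)E\phi(Z)$. Finally $a_\delta\to1$. □

PROOF OF THEOREM 2.3. First let $X\sim N_k(\theta,I)$ and $Y\sim N_k(\eta,\sigma^2I)$ be independent. For some $\sigma>0$ we construct a randomized estimator $t(X,Y,U)$ of $\theta$ whose error has one and the same law, close to $L$, whenever $\theta=0$ or $\theta=\eta$.

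*Step 1: Smoothing.* By Lemma 4.3(ii) we may assume that $L$ has an exponential moment. Let $p$ be the convolution of a centered normal density with a density proportional to $e^{-\lambda|t|}$, both so concentrated that $f=L*p$ is close to $L$. Then $f$ is entire and bounded on $\mathbb R^k$, and for real $t,u$,
$$f(t+u)\le e^{\lambda|u|}f(t),\qquad|f(t+iu)|\le e^{C|u|^2}f(t).$$
The function $\omega=\sqrt f$ also satisfies the first inequality. It has finite moments of all orders, and $f\le C\omega$.

*Step 2: Known $\eta$.* For each $y\in\mathbb R^k$ there is a Markov density $K_y(t\mid x)$ such that the entire function
$$d_y(t,\theta)=\int K_y(t\mid x)\varphi(x-\theta)\,dx-f(t-\theta)$$
vanishes at $\theta=0$ and $\theta=y$, has $\nabla_\theta d_0(t,0)=0$, and satisfies
$$|d_y(t,\theta)|\le Ce^{C|\theta-y|^2}\omega(t-y),\qquad\theta\in\mathbb C^k,\tag{4.9}$$
with $C$ independent of $y$. To see this, fix a large $R$.

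For $y=0$ take $K_0(t\mid x)=E[p(t-T)\mid Z=x]$, with the coupling (2.3). For $0<|y|\le R$ we use Blackwell's (1953) theorem on dichotomies: if one pair of laws admits at every level a test as powerful as any for a second pair, then a Markov kernel maps the first pair to the second. By Lemma 4.3(i) this applies to $(\gamma,\gamma(\cdot-y))$ and $(L,L(\cdot-y))$. Convolve the kernel with $p$. In both cases $K_y\le\sup p$ and $EK_y(t\mid Z)=f(t)$. The Cauchy–Schwarz inequality bounds the integral in $d_y$ by $Ce^{|\theta|^2/2}\omega(t)$, which gives (4.9).

For $|y|>R$ put $\alpha=\Phi(-|y|/2)$ and
$$K_y(t\mid x)=f(t)+\big(f(t-y)-f(t)\big)\frac{1\{y'x>|y|^2/2\}-\alpha}{1-2\alpha}.$$
This is nonnegative, since $\alpha e^{\lambda|y|}\le1-\alpha$ for large $R$. With $z=y'(\theta-y)/|y|$,
$$d_y=f(t-y)-f(t-\theta)+\big(f(t-y)-f(t)\big)\frac{\Phi(|y|/2+z)-\Phi(|y|/2)}{1-2\alpha}.$$
The last numerator has modulus at most $|z|e^{-|y|^2/16+3|z|^2/2}$, and (4.9) follows again.

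By Cauchy's estimates and the zeros of $d_y$, for real $\eta$ the ratio $|d_y(t,\eta)|/\big(Ce^{C|\eta-y|^2}\omega(t-\eta)\big)$ is at most
$$\text{(a) }|\eta-y|;\qquad\text{(b) }|\eta|^2\text{ if }y=0;\qquad\text{(c) }|\eta|\text{ if }|\eta|\le1.$$

*Step 3: Substituting an estimate of $\eta$.* Let $\tau$ be small and $\sigma\le\tau^2$. Add noise to $Y$ to obtain $\tilde Y=\eta+\tau^2Z$. Let $\hat Y=0$ if $|\tilde Y|\le\tau$, and otherwise let $\hat Y$ be the point of $\tau^2\mathbb Z^k$ nearest to $\tilde Y$. An estimator drawn from $K_{\hat Y}(\cdot\mid X)$ has density $f$ if $\theta=0$. If $\theta=\eta$, it has density $f(t-\eta)+r(t,\eta)$, where $r(t,\eta)=Ed_{\hat Y}(t,\eta)$.

We always have $|\hat Y-\eta|\le C\tau(1+|Z|)$. There are three cases.

- If $|\tilde Y|\le\tau$, use (b) and $|\eta|\le\tau(1+|Z|)$.
- If $|\tilde Y|>\tau$ and $|\eta|\ge\tau/2$, use (a) and $|\hat Y-\eta|\le C\tau^2(1+|Z|)$.
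- If $|\tilde Y|>\tau$ and $|\eta|<\tau/2$, use (c) and $2\tau|Z|\ge1$.

Taking expectations gives
$$|r(t,\eta)|\le C\tau\,(|\eta|\wedge1)\,\omega(t-\eta).\tag{4.10}$$
Constants $C$ do not depend on $\tau$, $\sigma$ or the integer $m$ below. Constants $C'$ may depend on $\tau$ and, once $b$ has been fixed, on $m$. Writing $r$ as an integral against the density of $\tilde Y$ and using (4.9), we see that $r$ is entire in $\eta$, with
$$|r(t,\eta+i\xi)|\le C'e^{C'|\xi|^2}\omega(t-\eta).\tag{4.11}$$
Also $\int r\,dt=0$.

*Step 4: Removing the error.* Put
$$u=e^{-\eta'\eta/4},\qquad h(x)=2^{k/2}e^{-x'x/2},\qquad\bar r(t,\eta)=\int_0^1(\nabla_\eta r)(t,s\eta)\,ds.$$
Then $r=\eta'\bar r$, $E_\theta h(X)=e^{-|\theta|^2/4}$ and $2E_\theta Xh(X)=\theta e^{-|\theta|^2/4}$. Define
$$b(t,x,\eta)=r(t,\eta)\big(h(x-\eta)-uh(x)\big)\sum_{j=0}^{m-1}u^{2j}+2u^{2m-1}h(x)\,x'\bar r(t,\eta).$$
The expectation $E_\theta b(t,X,\eta)$ is zero if $\theta=0$. If $\theta=\eta$, it is $r(1-u^{2m})+ru^{2m}=r$.

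For real $\eta$ we have
$$|h(x-\eta)-uh(x)|\le C(|\eta|\wedge1)e^{-\lambda|x-\eta|},\qquad\sum_ju^{2j}\le C(|\eta|\wedge1)^{-2}.$$
By (4.10), the first term of $b$ is at most $C\tau\omega(t-x)$ in modulus, for every $m$. Next, (4.10) gives $|\bar r(t,0)|\le C\tau\omega(t)$. Cauchy's estimates and (4.11) give $|\bar r(t,\eta)-\bar r(t,0)|\le C'|\eta|e^{\lambda|\eta|}\omega(t)$. Fix $m$ so large that $u^{2m-1}C'|\eta|e^{\lambda|\eta|}\le\tau$ for all $\eta$. Then the second term of $b$ is also at most $C\tau\omega(t-x)$.

By (4.11), $|b(t,x,\eta+i\xi)|\le C'e^{C'|\xi|^2}\omega(t-x)$. For small $\sigma$ we may therefore define the real function
$$b_\sigma(t,x,y)=Eb(t,x,y+i\sigma Z).$$
The mean value property of entire functions gives $E_\eta b_\sigma(t,x,Y)=b(t,x,\eta)$. Cauchy's estimates give $|b_\sigma-b|\le C'\sigma\omega(t-x)$. Fix $\sigma$ so small that $|b_\sigma|\le C\tau\omega(t-x)$. Since $\int b_\sigma\,dt=0$,
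$$\frac{K_{\hat Y}(t\mid X)-b_\sigma(t,X,Y)+C\tau\omega(t-X)}{1+C\tau\int\omega}$$
is a probability density in $t$. Draw the estimator from it. Both for $\theta=0$ and for $\theta=\eta$, its error has density
$$\frac{f+C\tau\,\omega*\varphi}{1+C\tau\int\omega},\tag{4.12}$$
which is close to $f$ when $\tau$ is small.

*Step 5: The general model.* Under $g$ the vector $(\Delta\tilde\kappa,\Delta\tilde\kappa_1,\Delta\tilde\kappa_2)$ has a mean $(\mu,\mu_1,\mu_2)$, and $\mu=\mu_i$ if $g\in G_i$. Let $a=\sqrt\varepsilon$ be small, with $4a\le\sigma^2$. By randomization, as in splitting a normal sample, produce four independent normal vectors with this mean and with the covariance divided by $1-3a,a,a,a$.

Put $c^2=(1-3a)^{-1}+a$. Taking differences and adding noise, we obtain independent vectors
$$X\sim N_k\Big(\frac{\mu-\mu_1}c,I\Big),\qquad Y\sim N_k\Big(\frac{\mu_2-\mu_1}c,\sigma^2I\Big),\qquad Y_0\sim N_k(\mu_1,J_1/a).$$
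Here $X$ uses the first two copies, $Y$ the third and $Y_0$ the fourth. Under every $g\in T(P)$, the mean of $X$ is zero or equal to that of $Y$. So $Y_0+c\,t(X,Y,U)-\mu$ has a fixed law, which is regular by Lemma 4.1. As $\varepsilon\to0$ this law tends to (4.12) in total variation, uniformly in $J_1\le\varepsilon I$.

If the original $L$ has an exponential moment, Lemma 4.3(ii) is not needed, and the remaining approximations also converge with any polynomial weight. □

PROOF OF THEOREM 3.1. Let $w$ have polynomial growth and be orthogonal in $L_2(\gamma)$ to the affine functions. Then $s\mapsto M_sw(x)$ vanishes at zero together with its first derivative. Its second derivative on $[0,\frac12]$ is bounded by a polynomial in $x$. So
$$\mathscr Rw=\int_0^1s^{-2}M_sw\,ds$$
is continuous and of polynomial growth. The operator $\mathscr R$ divides Hermite polynomials of degree $n\ge2$ by $n-1$. Hence it is symmetric and commutes with $M_s$, and $u=\mathscr Rw$ satisfies $Eu(Z)=0$ and, weakly,
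$$x'\nabla u-\operatorname{tr}\nabla^2u-u=w.\tag{4.13}$$
The loss $l$ is even and has polynomial growth, and $\psi_l=\mathscr R(l-El(Z))$.

(iii) ⇒ (i). Let $L\in\mathscr S$ have an exponential moment, and take $(T,Z)$ as in (2.3). For $s<1$, the function $u=M_s\psi_l$ is convex and smooth, with derivatives of polynomial growth. By convexity, (2.3) and (4.13),
$$0=Eu(Z)\ge E\big[u(T)+\nabla u(T)'(Z-T)\big]=El(Z)-EM_sl(T).$$
Letting $s\uparrow1$ gives $El(T)\ge El(Z)$.

For general $L\in\mathscr S$ with $El(T)<\infty$, Lemma 4.3(ii) now gives $El(Z)\le a_\delta El(T/c)$. Let $\delta\downarrow0$ and then $c\uparrow1$. Since $l$ is monotone on rays, $l(x/c)\to l(x)$ almost everywhere, and the doubling condition provides domination. Theorem 2.2 yields (i).

(i) ⇒ (ii) is trivial.

(ii) ⇒ (iii). Suppose that $\psi_l$ is not convex. Then $\int\psi_l\,\partial_e^2\chi\,dx<0$ for some direction $e$ and some smooth compactly supported $\chi\ge0$. Put $w=\partial_e^2\chi/\varphi$ and $u=\mathscr Rw$. Then $\nabla^2u=\int_0^1M_s\nabla^2w\,ds$ is bounded. So is $\nabla u=\int_0^1s^{-1}M_s\nabla w\,ds$. Indeed, $\nabla w$ is Lipschitz, compactly supported and of mean zero, so that
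$$|M_s\nabla w(x)|\le C\min\{s(1+|x|),\,(1+s|x|)^{-1}\}.$$

Let $T_\epsilon$ have density $a_\epsilon e^{\epsilon u}\varphi$, where $a_\epsilon=1+O(\epsilon^2)$. Its score $y=x-\epsilon\nabla u(x)$ is a diffeomorphism for small $\epsilon$. By (4.13), the law of the score has density
$$\frac{a_\epsilon e^{\epsilon u(x)}\varphi(x)}{\varphi(y)\det(I-\epsilon\nabla^2u(x))}=e^{-\epsilon w(x)+O(\epsilon^2)}=1-\epsilon w(y)+O(\epsilon^2)$$
relative to $\gamma$, uniformly in $y$. For convex $\phi\ge0=\phi(0)$ we have $\int\phi w\,d\gamma=\int\phi\,\partial_e^2\chi\,dx\ge0$. So $\phi$ of the score has expectation at most $(1+C\epsilon^2)E\phi(Z)$.

Since $\phi(y/c)\le\phi(y)/c$ for $c\ge1$, the law $L_\epsilon$ of $(1+C\epsilon^2)T_\epsilon$ belongs to $\mathscr S$. Moreover,
$$\frac d{d\epsilon}\Big|_{\epsilon=0}\int l\,dL_\epsilon=\int lu\,d\gamma=\int\psi_lw\,d\gamma<0.$$
Thus some $L_\epsilon$ has smaller risk than $\gamma$. It has an exponential moment, so Theorem 2.3 shows that (ii) fails. □

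PROOF OF COROLLARY 3.2. (i) A convex bowl-shaped loss is an increasing limit of finite maxima of functions $(|a'x|-b)_+$ with $b\ge0$. These maxima satisfy the doubling condition. They are convex, and so are their functions $\psi_l$. Apply Theorem 3.1 and monotone convergence.

Next let $u$ be a unit vector, and let $F$ be the distribution function of $u'T$, where $T\sim L$. By Theorem 2.2 and Lemma 4.3(i), $F(a)\le\Phi(\Phi^{-1}(F(-a))+2a)$. Hence $F(a)-F(-a)\le2\Phi(a)-1$. This proves the bound for slabs. Integrating over sublevel sets proves it for losses that depend on $u'x$ only.

(ii) Sufficiency was just shown. After a rotation, $B=B_0\times\mathbb R^{k-d}$ with $B_0\subset\mathbb R^d$ bounded, and $d\ge2$ unless $B$ is a slab. If $d\ge2$, Theorem 2.1 applied to Example 1 and Theorem 3.1, both in dimension $d$, show that $\psi_{1-1_{B_0}}$ is not convex. Since $\psi_{1-1_B}(x,y)=\psi_{1-1_{B_0}}(x)$, Theorem 3.1 in dimension $k$ completes the proof. □
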